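\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}

\title{Linear identification of a general relaxation kernel from a single boundary measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We study the heat equation with memory in a bounded body of any dimension, initially at rest. We prove that \emph{one} scalar measurement of the boundary flux, taken up to a time $T$, identifies the relaxation kernel up to the same time by a \emph{linear} algorithm: one solves a one-parameter family of linear Volterra equations formed with the data, and integrates over the parameter. The algorithm applies to positive real kernels with an arbitrary integrable singularity. For kernels of Abel type, for which the algorithm of Avdonin and Pandolfi uses two experiments, the equations are of the second kind and the reconstruction is Lipschitz stable. We also show that, with one measurement, finitely many deconvolutions are not enough.

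\section{Introduction}

In a material with memory, the temperature $\theta$ and the flux $q$ satisfy
\begin{equation}\label{eq:system}
\theta'(x,t)=\int_0^tN(t-s)\Delta\theta(x,s)\dd s,\qquad q=-N*\nabla\theta .
\end{equation}
The same equation governs viscoelastic bodies and non-Fickian diffusion. Here $*$ is convolution in time and $x$ varies in a known bounded domain $\Omega\subset\mathbb R^d$, $d\ge1$, of class $C^2$. The case $\Omega=(0,\pi)$ is called the \emph{slab}. The \emph{relaxation kernel} $N$ is unknown. We wish to compute it, or equivalently its primitive $\tilde N=1*N$, from boundary data.

The data depend nonlinearly on $N$. Nevertheless, Avdonin and Pandolfi~\cite{AP} reduced the identification of a kernel with an Abel singularity, in the slab, to a linear deconvolution. They use two experiments. In one the slab starts from a temperature in the form of a ramp. In the other it starts from rest and is driven at one end.

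We show that the experiment from rest is sufficient for a linear algorithm, in any dimension and with no hypothesis on the form of the singularity. Dispensing with the ramp also has a physical advantage. Eq.~\eqref{eq:system} presupposes that $\nabla\theta=0$ for $t<0$, whereas a ramp prepared by holding the ends at fixed temperatures has a nonzero past.

\medskip
\noindent{\bf\underline{Assumption}:} $N$ is a real locally integrable function on $[0,+\infty)$, or more generally a real measure, and there exists $\beta_0\ge0$ such that
\begin{itemize}
\item[\bf a)] $\int_0^{+\infty}e^{-\beta_0t}|N(t)|\dd t\le K<+\infty$;
\item[\bf b)] the Laplace transform satisfies $\re\hat N(\la)>0$ for $\re\la>\beta_0$.
\end{itemize}
Such a kernel is called \emph{admissible}. It is \emph{of Abel type}, with exponent $\gamma\in(0,1)$, if moreover $\la^\gamma\hat N(\la)\to\alpha>0$ as $\re\la\to+\infty$, uniformly in $\operatorname{Im}\la$.

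\begin{Remark}{\rm
The kernels of~\cite{AP} are of Abel type. The following kernels are also admissible:
\begin{itemize}
\item every $C^2$ kernel with $N(0)>0$, cut off for large $t$, since then $\hat N(\la)=N(0)/\la+O(|\la|^{-2})$;
\item every positive, decreasing, convex, locally integrable kernel, for example one with a logarithmic singularity;
\item the Dirac mass $\delta$ (the Fourier law), and any sum of admissible kernels.
\end{itemize}
The algorithm does not require knowledge of $\beta_0$, $K$, $\alpha$ or $\gamma$.
}\end{Remark}

\section{Comments and references}

The usual treatment of kernel identification leads to a nonlinear Volterra equation, which is solved by the contraction principle. For weakly singular kernels see Janno and von Wolfersdorf~\cite{JW1,JW2} and Janno~\cite{J1}. The Laplace transform of data given for all $t>0$ is used in~\cite{JW3}, and uniqueness for completely monotone kernels is studied in~\cite{J2}. Among recent papers, \cite{Kal} estimates the kernels by optimization, \cite{SSV} gives a formula for the order of an Abel singularity, and \cite{GS} recovers the expansion at $t=0$ of a space dependent singular kernel from a family of high frequency waves.

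The linear approach is due to Pandolfi, who treated smooth kernels in the slab~\cite{P1} and in higher dimension~\cite{P2}. It was extended to Abel kernels in~\cite{AP}. These three papers use two experiments, one of them with a nonzero initial temperature.

The closest result for an experiment from rest is due to Avdonin, Ivanov and Wang~\cite{AIW}. They take $d=1$ and $\hat N=a^2/\la+O(|\la|^{-2})$, which excludes singular kernels. They reconstruct $N$ from data on $(0,+\infty)$. For data on $(0,T)$ they prove uniqueness, on the half line or as long as the wave has not crossed the slab. We take from~\cite{AIW} the variable $\sqrt{\la/\hat N}$ and the comparison of two responses through a difference quotient.

We use two further classical devices. One is Lagrange's inversion formula, written as a Cauchy integral. The other is the inversion of the Laplace transform along a curve $\re\la=B|\la|^{\kappa}$, with a Gevrey regularizing factor, as in the work of Chazarain~\cite{Ch} and Beals~\cite{Be} on abstract Cauchy problems. The observation on which this paper rests is that, to the right of such a curve, the response is a univalent function of $\sqrt{\la/\hat N}$ for every admissible kernel. Lagrange's formula then inverts this function by means of linear causal equations.

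\section{The algorithm}\label{sect:alg}

All functions and distributions of time vanish for $t<0$, and time derivatives are taken in the sense of distributions on $\mathbb R$. Fix $T>0$ and an input $f\in L^1(0,T)$ with $0\in\supp f$. We impose
\begin{equation}\label{eq:exp}
\theta(x,0)=0,\qquad \theta(x,t)=f(t)\phi(x)\quad\text{on }\partial\Omega,
\end{equation}
and we measure the weighted incoming flux
\[
y(t)=-\int_{\partial\Omega}m(x)\,q(x,t)\cdot\nu(x)\dd S,\qquad t<T .
\]
Here $\nu$ is the outer normal, $\phi,m\in C^2(\overline\Omega)$ are real, and $\int_{\partial\Omega}\phi m\dd S\ne0$. We normalize this integral to $1$. The supports of $\phi$ and $m$ may be arbitrarily small.

The following objects do not depend on $N$ and are computed once. For $\re\zeta>0$ let $u_\zeta$ solve $\Delta u=\zeta^2u$ in $\Omega$, $u=\phi$ on $\partial\Omega$. Put
\[
M(\zeta)=\int_{\partial\Omega}m\,\partial_\nu u_\zeta\dd S,\qquad H(\zeta)=\frac{\zeta^2}{M(\zeta)},\qquad
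D_L=\{\zeta\neq0:\ \re\zeta\ge L|\zeta|^{1/2}\}.
\]
By Lemma~\ref{lem:H} we can fix $L\ge2$ such that $H$ is holomorphic in a neighborhood of $D_L$ and
\begin{equation}\label{eq:H}
|H'(\zeta)-1|\le\tfrac12,\qquad |H(\zeta)/\zeta-1|\le\tfrac12\qquad(\zeta\in D_L).
\end{equation}
Let $\Gamma$ be the boundary of $D_L$, oriented upwards:
\[
\Gamma:\quad \zeta=L^2e^{i\varphi}/\cos^2\varphi,\qquad -\pi/2<\varphi<\pi/2 .
\]
Finally, for $\eta>0$ let $\chi=\chi_\eta$ be defined by $\hat\chi(\la)=\exp(-\eta\la^{4/5})$. It is a smooth probability density on $(0,+\infty)$, see~\cite{Po}, and $\chi_\eta(t)=\eta^{-5/4}\chi_1(\eta^{-5/4}t)$.

Our main result is the following.

\begin{Theorem}\label{th:main}
Let $N$ be admissible. For every $\zeta\in\Gamma$ the linear Volterra equation
\begin{equation}\label{eq:volt}
\bigl(f'-H(\zeta)y\bigr)*v_\zeta=y*\chi,\qquad t<T,
\end{equation}
has a unique solution $v_\zeta\in C[0,T]$. These solutions are bounded uniformly in $\zeta$, and
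\begin{equation}\label{eq:rec}
(\tilde N*\chi)(t)=\frac1{2\pi i}\int_\Gamma\frac{H'(\zeta)}{\zeta^2}\,v_\zeta(t)\dd\zeta,\qquad 0\le t\le T .
\end{equation}
\end{Theorem}

So the algorithm has three steps:
\begin{enumerate}
\item solve the equations~\eqref{eq:volt}, which are independent of each other;
\item compute the integral~\eqref{eq:rec};
\item let $\eta\to0$, so that $\tilde N*\chi_\eta\to\tilde N$ in $L^2(0,T)$. Alternatively, keep $\eta$ fixed and deconvolve by $\chi$.
\end{enumerate}
In general $f'$ and $y$ are distributions. After four integrations in time, \eqref{eq:volt} becomes an ordinary equation of the first kind with a continuous kernel (see Section~\ref{sect:flux}).

\subsection{Stability}

For kernels of Abel type and a step input the third step is not needed. We denote by $I^\sigma$ the fractional integral, i.e. the convolution operator with symbol $\la^{-\sigma}$.

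\begin{Theorem}\label{th:stab}
Let $y,y_1,y_2$ be the measurements corresponding to admissible kernels $N,N_1,N_2$.
\begin{enumerate}
\item We have $y_1=y_2$ for $t<T$ if and only if $N_1=N_2$ for $t<T$. If $y_1-y_2$ is an integrable function for $t<T$, then
\[
\|\chi*f*(N_1-N_2)\|_{C[0,T]}\le C\|y_1-y_2\|_{L^1(0,T)},
\]
where $C$ depends only on $T,\eta,L$ and on common values of $\beta_0,K$.

\item Let $f\equiv1$ and let $N$ be of Abel type. Then $y\in L^2(0,T)$ and, in $L^2(0,T)$,
\begin{equation}\label{eq:second}
\tilde N=\frac1{2\pi i}\int_\Gamma\frac{H'(\zeta)}{\zeta^2}\,v_\zeta\dd\zeta,\qquad\text{where}\quad v_\zeta-H(\zeta)\,y*v_\zeta=y .
\end{equation}
Replace $y$ in~\eqref{eq:second} by any $y^\epsilon$ with $\|y^\epsilon-y\|_{L^2(0,T)}\le\epsilon$, and restrict the integral to $|\zeta|\le1/(\epsilon|\log\epsilon|)$. The resulting function $\tilde N^\epsilon$ satisfies
\[
\|\tilde N^\epsilon-\tilde N\|_{L^2(0,T)}\le C\epsilon\qquad(0<\epsilon\le\epsilon_0),
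\]
with $C$ and $\epsilon_0$ independent of $\epsilon$ and $y^\epsilon$.

\item Let $f\equiv1$, let $N_1,N_2$ be of Abel type, and let $\gamma$ be the smaller of their exponents. Then
\[
c\,\|y_1-y_2\|_{L^2(0,T)}\le\bigl\|I^{(1-\gamma)/2}(N_1-N_2)\bigr\|_{L^2(0,T)}\le C\|y_1-y_2\|_{L^2(0,T)} .
\]
The constants $c,C>0$ depend on the kernels only through $\alpha_j$, $\gamma_j$ and the rate at which $\la^{\gamma_j}\hat N_j\to\alpha_j$.
\end{enumerate}
\end{Theorem}

By the last statement, the passage from the data to $N$ loses exactly $(1-\gamma)/2<1/2$ derivatives. The equation of~\cite{AP} gives $N*f$, so that even for a step it loses one derivative.

\subsection{The slab}

Consider the slab with $\theta(x,0)=0$, $\theta(0,t)=f(t)$, $\theta(\pi,t)=0$, and put
\[
y(t)=q(0,t),\qquad Y(t)=q(\pi,t).
\]
Theorems~\ref{th:main} and~\ref{th:stab} apply to $y$, with $H(\zeta)=\zeta\tanh\pi\zeta$ and $L=2$.

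The transmitted flux $Y$ is the second of the two measurements of~\cite{AP}. It is not covered by Theorem~\ref{th:main}, because for it $\phi m=0$ on $\partial\Omega$. Still, it is sufficient by itself. Put
\begin{gather*}
\tau=\pi\lim_{\la\to+\infty}\bigl(\la\hat N(\la)\bigr)^{-1/2},\qquad b(t)=\frac{t^2}2,\qquad (Eh)(t)=th(t)-3\int_0^th(s)\dd s,\\
H_1(\zeta)=\zeta+\frac1\pi\log\frac\zeta2+\frac1\pi\log\bigl(1-e^{-2\pi\zeta}\bigr),\qquad \hat h_T(\la)=\int_0^Te^{-\la t}h(t)\dd t .
\end{gather*}
The limit exists and is finite, by the Herglotz representation of $1/\hat N$. The number $\tau$ is the travel time across the slab. It equals $\pi/\sqrt{N(0)}$ for a smooth kernel and $0$ for a kernel of Abel type.

\begin{Theorem}\label{th:far}
Let $N$ be admissible and $T>\tau$. The linear equations
\begin{equation}\label{eq:far}
f*Z=\frac{t^3}6*Y,\qquad \pi\,Z*Ep_0=-b*EZ\qquad(t<T)
\end{equation}
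have solutions $Z,p_0\in C[0,T]$. The function $Z$ is unique, and
\[
\tau=-\lim_{\la\to+\infty}\la^{-1}\log\hat Z_T(\la).
\]
For any solution $p_0$ the limit
\[
\kappa=-\lim_{\la\to+\infty}\Bigl\{\frac1\pi\log\bigl(\la^3\hat Z_T(\la)\bigr)+\la^3(\hat p_0)_T(\la)\Bigr\}
\]
exists. The conclusions of Theorem~\ref{th:main} hold on $[0,T-\tau]$ with $L=2$ and with $p_0+\kappa b$, $b$, $H_1$ in place of $f'$, $y$, $H$.

This interval is optimal: admissible kernels which agree with $N$ for $t<T-\tau$ give the same $Y$ for $t<T$.
\end{Theorem}

Thus, for the kernels of~\cite{AP}, the first measurement of that paper can be omitted without lengthening the time of observation. We make no stability claim for this variant.

Finally, one may ask whether finitely many deconvolutions can replace the family~\eqref{eq:volt}. They can if both fluxes of our experiment are recorded, but not if only one is.

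\begin{Theorem}\label{th:finite}
\begin{enumerate}
\item For every admissible kernel, $N*f*f'=y*y-Y*Y$.
\item Let $w$ denote either $y$ or $Y$, and let $c_{jk}$ be distributions independent of $N$. Suppose that
\[
\sum_{j,k=0}^nc_{jk}*w^{*j}*N^{*k}=0\qquad(t<T)
\]
for all the kernels $N=\alpha/\sqrt t$, $\alpha>0$. Then every $c_{jk}$ vanishes for $t<T$.
\end{enumerate}
\end{Theorem}

Here $h^{*j}$ is the $j$-th convolution power and $h^{*0}=\delta$. Suppose that a fixed finite chain of sums, convolutions and uniquely solvable deconvolutions produced $N$ from $w$ and from given distributions. Clearing denominators would give $P(w)*N=Q(w)$ for $t<T$, with convolution polynomials $P,Q$ and $0\in\supp P(w)$. The second statement excludes this. The first statement is a time domain form of the classical formula for the characteristic admittance of a transmission line.

\section{The solution and the flux}\label{sect:flux}

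Put $\beta=\beta_0+1$. For $\re\la>\beta_0$ both $\la$ and $\hat N(\la)$ lie in the right half plane. Hence the principal root
\[
\mu=\mu(\la)=\sqrt{\la/\hat N(\la)}
\]
is holomorphic and has positive real part. Note that $\mu^{-2}$ is the Laplace transform of $\tilde N$.

\begin{Lemma}\label{lem:mu}
For $\re\la\ge\beta$ we have
\[
\frac{|\la|}K\le|\mu|^2\le C|\la|^3,\qquad \frac{\re\mu}{|\mu|}\ge\frac{\re\la}{2|\la|}.
\]
\end{Lemma}
\Proof The first inequality follows from $|\hat N|\le K$. A holomorphic function $F$ with positive real part in $\re z>0$ satisfies Carath\'eodory's inequality $|F(z)|\le|F(1)|\,|z+1|^2/\re z$. The choice $F(z)=1/\hat N(\beta_0+z)$ gives the second inequality. Finally $|\arg\mu|\le\frac12(|\arg\la|+\frac\pi2)$, and the cosine is concave on $[0,\pi/2]$. So $\cos\arg\mu\ge\frac12\cos\arg\la$.\EndProof

Let $\mathcal P$ be the class of distributions, vanishing for $t<0$, whose Laplace transforms are holomorphic and polynomially bounded in $\re\la>\beta$. Every holomorphic function with such a bound is the transform of an element of $\mathcal P$. If the bound is $C|\la|^{-r}$ with $r>1$, this element is a continuous function and is $O(e^{\beta t})$. In particular, every element of $\mathcal P$ is a derivative of some order of such a function.

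Let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. For $s\ge0$ and $\re\zeta>0$ we have $|s+\zeta^2|=|\zeta|\,|s/\zeta+\zeta|\ge|\zeta|\re\zeta$. Therefore
\begin{equation}\label{eq:res}
\|(A+\zeta^2)^{-1}\|\le\frac1{|\zeta|\re\zeta},\qquad u_\zeta=\phi-(A+\zeta^2)^{-1}(\zeta^2\phi-\Delta\phi),
\end{equation}
and $u_\zeta$ is holomorphic with values in $H^2(\Omega)$. Lemma~\ref{lem:mu} and elliptic regularity give
\begin{equation}\label{eq:u}
\|u_\mu\|_{L^2}\le C|\la|,\qquad\|u_\mu\|_{H^2}\le C|\la|\,|\mu|^2\qquad(\re\la\ge\beta).
\end{equation}

Extend $f$ by a constant for $t>T$. The transform of problem \eqref{eq:system}, \eqref{eq:exp} is $\Delta\hat\theta=\mu^2\hat\theta$, with $\hat\theta=\hat f\phi$ on $\partial\Omega$. By~\eqref{eq:u}, the problem has a unique $H^2(\Omega)$-valued solution of class $\mathcal P$, given by $\hat\theta=\hat fu_\mu$. This solution is the convolution of $f$ with a distribution supported in $t\ge0$. So its restriction to $t<T$ does not depend on the extension of $f$, and it is a strong solution there when $f$ is smooth and flat at $0$.

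\subsection{The flux}

Since $\hat N=\la/\mu^2$, the measurement satisfies
\begin{equation}\label{eq:y}
\hat y=\la\hat f\,\frac{M(\mu)}{\mu^2},\qquad\text{so that}\qquad \widehat{f'}=H(\mu)\,\hat y\quad\text{whenever }\mu\in D_L .
\end{equation}
By~\eqref{eq:u} we have $\hat y=O(|\la|^2)$. Hence $y\in\mathcal P$, and the fourth primitives of $f'$ and $y$ are continuous.

In the slab $u_\zeta(x)=\sinh\zeta(\pi-x)/\sinh\pi\zeta$, and
\begin{equation}\label{eq:slab}
\hat y=\la\hat f\,\frac{\coth\pi\mu}{\mu},\qquad \hat Y=\frac{\la\hat f}{\mu\sinh\pi\mu}=\la\hat fe^{-\pi H_1(\mu)} .
\end{equation}
Here
\[
H'(\zeta)=\tanh\pi\zeta+\frac{\pi\zeta}{\cosh^2\pi\zeta},\qquad H_1'(\zeta)=\coth\pi\zeta+\frac1{\pi\zeta}.
\]
On $D_2$ we have $\re\zeta\ge4$ and $|\zeta|\le(\re\zeta)^2/4$. It follows that~\eqref{eq:H} holds with $L=2$, and that $|H_1'-1|\le1/2$ on $D_2$. For a general body we have:

\begin{Lemma}\label{lem:H}
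There exists $L\ge2$, depending only on $\Omega,\phi,m$, such that $H$ is holomorphic in a neighborhood of $D_L$ and satisfies~\eqref{eq:H}.
\end{Lemma}
\Proof The distance $\rho(x)$ from $\partial\Omega$ is of class $C^2$ in a collar of the boundary \cite[Lemma~14.16]{GT}. Only the boundary values of $\phi$ and $m$ matter, so we may assume that they are supported in this collar. Let $r=\re\zeta\ge1$ and
\[
w_1=\phi e^{-\zeta\rho},\qquad w_2=me^{-\zeta\rho},\qquad F_j=(\zeta^2-\Delta)w_j .
\]
Since $|\nabla\rho|=1$, we have $F_1=e^{-\zeta\rho}\bigl[\zeta(2\nabla\rho\cdot\nabla\phi+\phi\Delta\rho)-\Delta\phi\bigr]$, and similarly for $F_2$. The set $\{\rho<s\}$ has measure $O(s)$. Hence, in $L^2(\Omega)$,
\[
\|w_j\|\le Cr^{-1/2},\qquad\|F_j\|\le C|\zeta|r^{-1/2}.
\]
Now $u_\zeta=w_1-z$ with $z=(A+\zeta^2)^{-1}F_1$, and $\|z\|\le Cr^{-3/2}$ by~\eqref{eq:res}. On the boundary $\partial_\nu w_1=\zeta\phi+\partial_\nu\phi$. Green's formula for $z$ and $w_2$ gives
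\[
M(\zeta)=\zeta+\int_{\partial\Omega}m\,\partial_\nu\phi\dd S+\int_\Omega(w_2F_1-zF_2)\dd x=\zeta+O(|\zeta|/r).
\]
So $|M(\zeta)/\zeta-1|\le C_0/\re\zeta$ for some $C_0\ge1$. It follows that $H$ is holomorphic for $\re\zeta>2C_0$, and that there
\[
|H(\zeta)-\zeta|\le2C_0|\zeta|/\re\zeta .
\]
Choose $L^2=24C_0$. If $\zeta\in D_L$ then $\re\zeta\ge L^2$, which gives the second inequality in~\eqref{eq:H}. Cauchy's estimate on the disk of center $\zeta$ and radius $\frac12\re\zeta$ gives
\[
|H'(\zeta)-1|\le12C_0|\zeta|/(\re\zeta)^2\le12C_0/L^2=\tfrac12 ,
\]
which is the first one.\EndProof

\begin{Remark}{\rm
The appendix of~\cite{AP} states that the flux $q_\xi(\pi,\cdot)$ generated by an initial temperature $\xi$ depends continuously on $\xi$, from $L^2(0,\pi)$ to $L^2(0,T)$. We do not use this statement, and in that generality it fails. Let $\hat N=\la^{-\gamma}$, so that $\mu=\la^{(1+\gamma)/2}$ and
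\[
\hat q_\xi(\pi,\la)=\int_0^\pi\xi(x)\frac{\sinh\mu x}{\sinh\mu\pi}\dd x .
\]
This is holomorphic and bounded by $C\|\xi\|$ in a sector wider than the right half plane, so $|q_\xi(\pi,t)|\le C\|\xi\|/t$. Continuity into $L^2(0,T)$ would then give continuity into $L^2(0,+\infty)$, hence $|\hat q_\xi(\pi,\la)|\le C\la^{-1/2}\|\xi\|$ for $\la>0$. But for large $\la$ the norm of this functional is of the order of $\la^{-(1+\gamma)/4}$. The algorithm of~\cite{AP} is not affected, since it uses only the ramp.
}\end{Remark}

\section{Appendix: justification of the algorithm}

We write $s(h)=\inf\supp h$ and use two classical facts. The first is Titchmarsh's theorem~\cite{Ti},
\begin{equation}\label{eq:titch}
s(h*k)=s(h)+s(k),
\end{equation}
which extends from functions to distributions by repeated integration. The second is
\begin{equation}\label{eq:supp}
s(h)=-\limsup_{\la\to+\infty}\la^{-1}\log|\hat h(\la)|\qquad(h\in\mathcal P).
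\end{equation}
We recall its proof. We may assume that $h$ is continuous and $O(e^{\beta t})$, and then the inequality $\le$ is clear. Conversely, let $\hat h(\la)=O(e^{-a\la})$ as $\la\to+\infty$, with $a>0$. The function $\int_0^ae^{\la(a-t)}h(t)\dd t$ is entire, of exponential type, and bounded both for $\re\la\le0$ and for $\la>0$. By the Phragm\'en--Lindel\"of theorem it is constant, and it tends to $0$ as $\la\to-\infty$. So $h=0$ on $(0,a)$.

In particular, \eqref{eq:supp} gives $s(\chi)=0$.

\subsection{An inversion formula}

In this subsection $L\ge2$, and $H$ is \emph{any} function holomorphic in a neighborhood of $D_L$ with $|H'-1|\le1/2$ on $D_L$. Both coordinates are monotone on each half of $\Gamma$, so $\Gamma\cap\{|\zeta|\le R\}$ has length at most $4R$. Hence, for $a>1$,
\begin{equation}\label{eq:length}
\int_{\Gamma\cap\{|\zeta|\ge R\}}|\zeta|^{-a}\,|\mathrm d\zeta|\le C_aR^{1-a}.
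\end{equation}

\begin{Lemma}\label{lem:lagr}
For $z_1,z_2\in D_L$ we have
\begin{equation}\label{eq:bilip}
\tfrac14|z_1-z_2|\le|H(z_1)-H(z_2)|\le2|z_1-z_2| .
\end{equation}
If $z\in D_{2L}$, then $|H(z)-H(\zeta)|\ge1/4$ for every $\zeta\in\Gamma$, and
\begin{equation}\label{eq:lagr}
\frac1{z^2}=\frac1{2\pi i}\int_\Gamma\frac{H'(\zeta)}{\zeta^2}\,\frac{\mathrm d\zeta}{H(z)-H(\zeta)} .
\end{equation}
\end{Lemma}
\Proof We have
\[
D_L=\bigl\{r+i\omega:\ r\ge L^2,\ |\omega|\le r\sqrt{r^2L^{-4}-1}\bigr\},
\]
and the bound on $|\omega|$ increases with $r$. So, if $\re z_1\le\re z_2$, the path which goes from $z_1$ to $z_2$ first horizontally and then vertically lies in $D_L$. Its length is at most $\sqrt2\,|z_1-z_2|$. Integrating $H'-1$ along it we get
\[
|H(z_1)-H(z_2)-(z_1-z_2)|\le|z_1-z_2|/\sqrt2,
\]
which implies~\eqref{eq:bilip}.

Let $z\in D_{2L}$. Then $\re z-L|z|^{1/2}\ge L|z|^{1/2}\ge2L^2$. The left side changes by at most $1+L<2L^2$ when $z$ moves by at most $1$. So $z$ is at distance at least $1$ from $\Gamma$, and~\eqref{eq:bilip} gives the lower bound.

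By~\eqref{eq:bilip}, the only singularity in $D_L$ of the integrand in~\eqref{eq:lagr} is a simple pole at $\zeta=z$, with residue $-z^{-2}$. The integrand is $O(|\zeta|^{-3})$ at infinity, and $D_L$ lies to the right of $\Gamma$. The residue theorem gives~\eqref{eq:lagr}.\EndProof

The half plane $\re\la\ge\beta$ need not be mapped by $\mu$ into $D_{2L}$, so we work in a smaller region. Fix $B$ with $B^4>\beta$ and $B\ge4LK^{1/4}$, and put
\[
\Lambda=\{\la\ne0:\ \re\la\ge B|\la|^{3/4}\}.
\]
On $\Lambda$ we have $\re\la\ge B^4>\beta$. Lemma~\ref{lem:mu} gives
\[
\frac{(\re\mu)^2}{|\mu|}\ge\frac{|\mu|(\re\la)^2}{4|\la|^2}\ge\frac{(\re\la)^2}{4\sqrt K\,|\la|^{3/2}}\ge4L^2,
\]
that is,
\begin{equation}\label{eq:into}
\mu(\Lambda)\subset D_{2L}.
\end{equation}
The region $\Lambda$ depends on $N$, but it appears only in the proofs.

Let $G$ be continuous and polynomially bounded on $\Lambda$, and holomorphic in its interior. With $\partial\Lambda$ oriented upwards, define
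\[
[G](t)=\frac1{2\pi i}\int_{\partial\Lambda}e^{\la t}\hat\chi(\la)G(\la)\dd\la,\qquad t\in\mathbb R .
\]

\begin{Lemma}\label{lem:bracket}
The function $[G]$ is smooth and vanishes for $t\le0$. Moreover
\[
\|[G]\|_{C[0,T]}\le C(T,\eta,B)\sup_\Lambda|G|,\qquad[1]=\chi,\qquad[\hat hG]=h*[G]\quad(h\in\mathcal P).
\]
\end{Lemma}
\Proof In the right half plane $|\hat\chi(\la)|\le\exp(-c|\la|^{4/5})$, with $c=\eta\cos(2\pi/5)>0$. On $\partial\Lambda$ we have $|e^{\la t}|\le\exp(B|t|\,|\la|^{3/4})$, and the length of $\partial\Lambda\cap\{|\la|\le R\}$ is $O(R)$. Since $3/4<4/5$, the integral and all its derivatives in $t$ converge absolutely and locally uniformly. This gives smoothness and the estimate.

For $t\le0$ we close the contour inside $\Lambda$ and obtain $0$. The same bound on $e^{\la t}$ holds between $\partial\Lambda$ and the line $\re\la=B^4$. So for $G=1$ we can move the contour to this line, and $[1]=\chi$.

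Let $h$ be continuous and $O(e^{\beta t})$. Since $\re\la\ge B^4>\beta$ on $\partial\Lambda$, Fubini's theorem gives
\[
[\hat hG](t)=\int_0^{+\infty}h(r)\,[G](t-r)\dd r=(h*[G])(t).
\]
The case of a general $h\in\mathcal P$ follows by differentiation, because $[\la G]=[G]'$.\EndProof

\begin{Lemma}\label{lem:inv}
Let $p,g\in\mathcal P$ satisfy $\hat p=H(\mu)\hat g$ on $\Lambda$, and let $s(p)=0$ or $s(g)=0$. Then, for every $T>0$ and $\zeta\in\Gamma$, the equation
\[
\bigl(p-H(\zeta)g\bigr)*v_\zeta=g*\chi,\qquad t<T,
\]
has a unique solution $v_\zeta\in C[0,T]$. These solutions are bounded uniformly in $\zeta$, and~\eqref{eq:rec} holds.
\end{Lemma}
\Proof By~\eqref{eq:into} and Lemma~\ref{lem:lagr}, the function
\[
G_\zeta(\la)=\frac1{H(\mu(\la))-H(\zeta)}
\]
satisfies $|G_\zeta|\le4$ on $\Lambda$. Put $v_\zeta=[G_\zeta]$ and $k=p-H(\zeta)g$. The functions $v_\zeta$ are uniformly bounded on $[0,T]$. Since $\hat kG_\zeta=\hat g$ on $\Lambda$, Lemma~\ref{lem:bracket} gives
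\[
k*v_\zeta=g*\chi,\qquad\text{and hence}\qquad k*\bigl(\chi+H(\zeta)v_\zeta\bigr)=p*\chi .
\]
The first identity proves existence. By~\eqref{eq:titch}, one of the two right sides has $0$ in its support. So $s(k)=0$, and~\eqref{eq:titch} gives uniqueness.

Finally, \eqref{eq:length} allows us to interchange the integrals over $\Gamma$ and $\partial\Lambda$. Using~\eqref{eq:lagr} with $z=\mu(\la)$ we obtain
\[
\frac1{2\pi i}\int_\Gamma\frac{H'(\zeta)}{\zeta^2}\,[G_\zeta]\dd\zeta=[\mu^{-2}]=\tilde N*\chi ,
\]
which is~\eqref{eq:rec}.\EndProof

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:stab}}

Theorem~\ref{th:main} is Lemma~\ref{lem:inv} with $p=f'$ and $g=y$. The hypotheses hold by Lemma~\ref{lem:H}, \eqref{eq:y} and~\eqref{eq:into}, and because $s(f')=s(f)=0$.

We turn to Theorem~\ref{th:stab}.

\medskip\noindent\emph{Statement 1.}
Let $\mu_j$ correspond to $N_j$. Whenever $\mu_1,\mu_2\in D_{2L}$, formula~\eqref{eq:y} gives
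\begin{equation}\label{eq:Q}
\hat f\,(\hat N_1-\hat N_2)=Q\,(\hat y_1-\hat y_2),
\end{equation}
where
\[
Q=\Bigl(\frac1{\mu_1}+\frac1{\mu_2}\Bigr)\frac{H(\mu_1)H(\mu_2)}{\mu_1\mu_2}\,\frac{\mu_1-\mu_2}{H(\mu_1)-H(\mu_2)} .
\]
The last factor is understood as $1/H'(\mu_1)$ where $\mu_1=\mu_2$, and it is holomorphic. By~\eqref{eq:H} and~\eqref{eq:bilip},
\begin{equation}\label{eq:Qsize}
\tfrac18\,|\mu_1^{-1}+\mu_2^{-1}|\le|Q|\le9\,|\mu_1^{-1}+\mu_2^{-1}| .
\end{equation}
Choose the same region $\Lambda$ for both kernels. On it $|\mu_j|\ge4L^2$, so $|Q|\le2$. Also $|\mu_1^{-1}+\mu_2^{-1}|\ge\re\mu_1^{-1}$, so $1/Q$ is polynomially bounded by Lemma~\ref{lem:mu}. Lemma~\ref{lem:bracket} now gives
\[
\chi*f*(N_1-N_2)=[Q]*(y_1-y_2),\qquad \chi*(y_1-y_2)=[1/Q]*f*(N_1-N_2).
\]
The first identity gives the estimate. The two identities and~\eqref{eq:titch} give the equivalence.

\medskip\noindent\emph{Statement 2.}
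For a kernel of Abel type, $\mu=\alpha^{-1/2}\la^{(1+\gamma)/2}(1+o(1))$ as $\re\la\to+\infty$. Fix angles with $(1+\gamma)\pi/4<\vartheta<\vartheta'<\pi/2$. There is $R_0$ such that $|\arg\zeta|\ge\vartheta'$ on $\Gamma\cap\{|\zeta|\ge R_0\}$. Choose $\beta_1\ge\beta$ so large that, on the whole half plane $\Pi=\{\re\la\ge\beta_1\}$,
\[
|\arg\mu|\le\vartheta,\qquad|\mu|\ge2R_0,\qquad\mu\in D_{2L},\qquad|\mu|\asymp|\la|^{(1+\gamma)/2}.
\]
Then $|\mu-\zeta|\ge c(|\mu|+|\zeta|)$ for $\zeta\in\Gamma$. By~\eqref{eq:bilip}, with another $c>0$,
\begin{equation}\label{eq:sep}
|H(\mu)-H(\zeta)|\ge c\,(|\mu|+|\zeta|)\qquad(\la\in\Pi,\ \zeta\in\Gamma).
\end{equation}

Put $\|h\|_*=\|e^{-\beta_1t}h\|_{L^2(0,+\infty)}$. We have $\hat y=1/H(\mu)=O(|\la|^{-(1+\gamma)/2})$ on $\Pi$, so $\|y\|_*<+\infty$ by the Paley--Wiener theorem. The equation of the second kind in~\eqref{eq:second} has a unique solution, whose transform is $1/(H(\mu)-H(\zeta))$. By~\eqref{eq:sep},
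\begin{equation}\label{eq:vnorm}
\|v_\zeta\|_*^2\le C\int_{-\infty}^{+\infty}\frac{\mathrm d\omega}{|\omega|^{1+\gamma}+|\zeta|^2}\le C|\zeta|^{-2\gamma/(1+\gamma)} .
\end{equation}
So the integral in~\eqref{eq:second} converges in the norm $\|\cdot\|_*$. By~\eqref{eq:lagr} its transform is $\mu^{-2}$, and~\eqref{eq:second} is proved.

Now let $h=y^\epsilon-y$ on $(0,T)$ and $h=0$ elsewhere, and extend $y^\epsilon$ as $y+h$. Then $\|h\|_*\le\epsilon$, and $|\hat h|\le\sqrt T\epsilon$ on $\Pi$. By~\eqref{eq:sep} and~\eqref{eq:H}, we have $|1-H(\zeta)\hat y|\ge c_1>0$ for $\la\in\Pi$, $\zeta\in\Gamma$. Put $R=1/(\epsilon|\log\epsilon|)$. For $|\zeta|\le R$ and small $\epsilon$,
\[
|H(\zeta)\hat h|\le C/|\log\epsilon|\le c_1/2 .
\]
Hence the solution $v^\epsilon_\zeta$ of the perturbed equation satisfies
\[
\hat v_\zeta^\epsilon-\hat v_\zeta=\frac{\hat h}{\bigl(1-H(\zeta)\hat y\bigr)\bigl(1-H(\zeta)\hat y-H(\zeta)\hat h\bigr)},
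\qquad\|v_\zeta^\epsilon-v_\zeta\|_*\le\frac{2\epsilon}{c_1^2}.
\]
From~\eqref{eq:length} and~\eqref{eq:vnorm} we conclude that
\[
\|\tilde N^\epsilon-\tilde N\|_{L^2(0,T)}\le C\epsilon+CR^{-1-\gamma/(1+\gamma)}\le C'\epsilon .
\]

\medskip\noindent\emph{Statement 3.}
Choose the same $\vartheta$ and $\Pi$ for both kernels. Since $\mu_1,\mu_2$ lie in the sector $|\arg\zeta|\le\vartheta<\pi/2$, inequality~\eqref{eq:Qsize} gives
\[
|Q|\asymp|\mu_1|^{-1}+|\mu_2|^{-1}\asymp|\la|^{-(1+\gamma)/2}\qquad\text{on }\Pi .
\]
With $\hat f=1/\la$, formula~\eqref{eq:Q} reads
\[
\la^{-(1-\gamma)/2}(\hat N_1-\hat N_2)=\la^{(1+\gamma)/2}Q\,(\hat y_1-\hat y_2).
\]
The multiplier $\la^{(1+\gamma)/2}Q$ and its reciprocal are holomorphic and bounded on $\Pi$. The corresponding operators are bounded for $\|\cdot\|_*$ and causal, so they are bounded on $L^2(0,T)$.\EndProof

\subsection{Proof of Theorem~\ref{th:far}}

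Define $Z$ and $p$ on $[0,+\infty)$ by
\[
\la^3\hat Z=\frac1{\mu\sinh\pi\mu}=e^{-\pi H_1(\mu)},\qquad\la^3\hat p=H_1(\mu).
\]
Lemma~\ref{lem:mu} gives $|\mu|\ge c|\la|^{1/2}$ and $\re\mu\ge c|\la|^{-1/2}$ for $\re\la\ge\beta$. Since $|\sinh\pi\mu|\ge\pi\re\mu$, we get $\hat Z=O(|\la|^{-3})$. The same lemma gives $H_1(\mu)=O(|\la|^{3/2})$, so $\hat p=O(|\la|^{-3/2})$. Hence $Z$ and $p$ are continuous and $O(e^{\beta t})$.

By~\eqref{eq:slab}, $Z$ solves the first equation in~\eqref{eq:far}, and it is the only solution by~\eqref{eq:titch}. The transform of $Eh$ is $-\la^{-3}\frac{\mathrm d}{\mathrm d\la}(\la^3\hat h)$. Differentiating the identity $\la^3\hat Z=\exp(-\pi\la^3\hat p)$ we obtain
\[
\widehat{EZ}=-\pi\la^3\hat Z\,\widehat{Ep}.
\]
Since $\hat b=\la^{-3}$, the function $p$ solves the second equation in~\eqref{eq:far}.

For real $\la\to+\infty$ we have $\mu>0$ and $\pi\mu=\tau\la+o(\la)$, so $\la^{-1}\log\hat Z\to-\tau$. By~\eqref{eq:supp}, $s(Z)=\tau$. Moreover $\hat Z-\hat Z_T=O(e^{-\la T})$ and $T>\tau$, so
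\begin{equation}\label{eq:ZT}
\hat Z_T(\la)=\hat Z(\la)\,(1+o(1)).
\end{equation}
This proves the formula for $\tau$.

Let $p_0$ be any solution of the second equation. By~\eqref{eq:titch}, $E(p-p_0)=0$ on $[0,T-\tau]$. The primitive $P$ of $p-p_0$ then satisfies $tP'=3P$. Hence $p=p_0+\kappa_0b$ on $[0,T-\tau]$ for some constant $\kappa_0$. This and~\eqref{eq:ZT} give
\[
\la^3(\hat p_0)_T=H_1(\mu)-\kappa_0+o(1),\qquad\frac1\pi\log(\la^3\hat Z_T)=-H_1(\mu)+o(1).
\]
So $\kappa$ exists and equals $\kappa_0$. Since $\hat p=H_1(\mu)\hat b$ and $s(b)=0$, Lemma~\ref{lem:inv} applies with $g=b$ and $H=H_1$. It gives the reconstruction on $[0,T-\tau]$.

Finally, let $N_1$ be admissible and equal to $N$ for $t<T-\tau$, and let $\mu_1,Z_1$ correspond to it. For real $\la\to+\infty$ we have $\hat N_1-\hat N=O(e^{-\la(T-\tau)})$. By Lemma~\ref{lem:mu},
\[
\mu_1-\mu=O\bigl(\la^5e^{-\la(T-\tau)}\bigr).
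\]
The derivative of $1/(z\sinh\pi z)$ is $O(e^{-\pi z})$ as $z\to+\infty$, and $\pi\mu=\tau\la+o(\la)$. So $|\hat Z_1-\hat Z|\le e^{-\la T+o(\la)}$, and~\eqref{eq:supp} gives $Z_1=Z$ for $t<T$. By the first equation in~\eqref{eq:far}, the two transmitted fluxes agree for $t<T$.\EndProof

\subsection{Proof of Theorem~\ref{th:finite}}

By~\eqref{eq:slab}, $\hat y^2-\hat Y^2=\la^2\hat f^2/\mu^2=\la\hat N\hat f^2$. This is the first statement.

For the second, write the kernels as $\hat N=\sigma^{-2}\la^{-1/2}$ with $\sigma>0$. Then $\mu=\sigma\la^{3/4}$ and $\hat w=\la\hat f\,\Phi(\mu)$, where $\Phi(z)$ is $z^{-1}\coth\pi z$ or $(z\sinh\pi z)^{-1}$. Thus
\[
\hat w^j\hat N^k=\la^{j+k}\hat f^jF_{jk}(\sigma\la^{3/4}),\qquad F_{jk}(z)=\Phi(z)^jz^{-2k}.
\]
The meromorphic function $\Phi$ has infinitely many poles, so it is not algebraic. Hence the $\ell=(n+1)^2$ functions $F_{jk}$ are linearly independent on $(0,+\infty)$. We can therefore choose $\sigma_1,\dots,\sigma_\ell>0$ such that
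\[
W(x)=\det\bigl(F_{jk}(\sigma_ix)\bigr)_{i,(j,k)}
\]
satisfies $W(1)\neq0$. The function $W$ is a quotient of two nonzero finite sums $\sum P_l(x)e^{a_lx}$, with polynomials $P_l$ and real $a_l$. So $\log|W(x)|=O(x)$ as $x\to+\infty$.

Let $h_{i,jk}\in\mathcal P$ have transform $F_{jk}(\sigma_i\la^{3/4})$, and let $J$ be the determinant of this matrix with respect to convolution. Then $\hat J(\la)=W(\la^{3/4})$, and $s(J)=0$ by~\eqref{eq:supp}. Let $\tilde c_{jk}$ be the derivative of order $j+k$ of $c_{jk}*f^{*j}$. The hypothesis says that
\[
\sum_{j,k}h_{i,jk}*\tilde c_{jk}=0\qquad(t<T,\quad i=1,\dots,\ell).
\]
Multiplying by the adjugate matrix we obtain $J*\tilde c_{jk}=0$ for $t<T$. By~\eqref{eq:titch}, $s(c_{jk})=s(\tilde c_{jk})\ge T$.\EndProof

\end{document}
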